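\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Ldim}{Ldim}

\begin{document}

\title{A Short Proof That Littlestone Classes\\ Have Finite Information Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Pradeep, Nachum and Gastpar bounds the information complexity of a class of Littlestone dimension $d$ by roughly $2^d$. Its proof builds on the globally stable learner of Bun, Livni and Moran. We prove the theorem directly from the definition of the dimension, using one counting lemma, a union bound and Jensen's inequality. The argument recovers the original bound for every $d$, and it lowers the order of growth to $O(d\log d)$.
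\end{abstract}

\section{Introduction}

One measure of how much a learning algorithm $\A$ memorizes is the mutual information
\[
I(S;\A(S))
\]
between its training sample and its output. A bound on this quantity limits overfitting~\cite{XR,BMNSY}. Which classes can be learned to any accuracy while it stays bounded, whatever the sample size and the distribution?

Thresholds on the line cannot~\cite{BMNSY,LM}. Online learnable classes can, by the main theorem of Pradeep, Nachum and Gastpar~\cite[Theorem~2]{PNG}: if $\HH$ has Littlestone dimension $d$, then its information complexity satisfies
\begin{align}\label{eq:png}
IC(\HH)\le 2^d+\log_2(d+1)+3+\frac{3}{e\ln 2}.
\end{align}
Their argument has two layers. The first is the globally stable learner of~\cite{BLM}, which is built from recursive rejection sampling and randomly guessed labels. The second is a vote among many runs of that learner. The entropy of the vote is estimated by sorting hypotheses into infinitely many probability ranges and applying a Chernoff bound in each.

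Our proof needs neither layer. It rests on the observation that a hypothesis which appears in two short lists, computed from two independent samples, can say little about either sample. We find such a hypothesis by halving the training sample repeatedly. Independence squares the probability of each output, and this one fact gives both small entropy and small error. The learner is deterministic, and its analysis uses no global stability, no Chernoff bound and no uniform convergence.

Besides~\eqref{eq:png}, the proof gives $IC(\HH)\le 2(d+1)\log_2(d+2)$. This is progress on the question in~\cite{PNG} of how small the information complexity can be.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} presents the learner and the theorems, which are proved in Section~\ref{sec:proofs}. The proof of~\eqref{eq:png} is complete at the end of Section~\ref{sec:proof2}. Sections~\ref{sec:proof3} and~\ref{sec:affine} apply the same method to the two other results of~\cite{PNG}, on voting and on affine subspaces.

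\section{Related Work}\label{sec:rel}

The only earlier proof of~\eqref{eq:png} that we know is the one in~\cite{PNG}; the later treatment in~\cite{MSS} quotes the theorem from there. Comparing independent samples along a binary tree is an idea of~\cite{BLM}. Limiting entropy by releasing only a repeated hypothesis is an idea of~\cite{PNG}.

Our lists descend from the irreducibility method of Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM} and its refinement by Lyu~\cite{Lyu}. The closest work is that of Moran and Yan~\cite{MY} on private learning. The condition in our Definition~\ref{def:K} is the one that defines their rank, applied here to a version space while $d$ is kept fixed. They also recover a predictor from a short witness, and they bound the number of their candidates of rank $d-j$ in a version space by $[2(d+1)]^j$, using majority votes over good families. Our Lemma~\ref{lem:count} counts by a direct branching argument. Its branching step is the covering of a reducible class described in~\cite{Lyu}, and it resembles the use of certificates in query learning~\cite{HPRW,CF}.

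Short lists are also the subject of list replicability~\cite{CMY}; see~\cite[Section~25.3]{Zhang} for a discussion of recent bounds. Outputs shared by several subsamples are central to~\cite{DS}. We claim no novelty for lists of size $d^{O(d)}$. Our contribution is the halving rule and its analysis. A list that contains the output only with high probability does not by itself bound the entropy, because the exceptional event may carry arbitrarily much information. The halving rule puts the output in two short lists on \emph{every} realizable sample, so there is no exceptional event to estimate.

\section{Preliminaries}\label{sec:pre}

\subsection{Learning and Information}

A \emph{sample} is a finite, possibly empty, sequence of examples $(x,y)\in\X\times\{0,1\}$, and $TR$ denotes the concatenation of $T$ and $R$. A function $f:\X\to\{0,1\}$ is \emph{consistent} with a sample if $f(x)=y$ for all its examples. The error of $f$ under a distribution $D$ is $L_D(f)=\Pr_{(x,y)\sim D}(f(x)\ne y)$.

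Fix a nonempty class $\HH\subseteq\{0,1\}^\X$. A sample is \emph{realizable} if some $h\in\HH$ is consistent with it, and $D$ is \emph{realizable} if $L_D(h)=0$ for some $h\in\HH$. An algorithm $\A$, whose output may lie outside $\HH$, \emph{PAC learns} $\HH$ if for all $\epsilon,\delta\in(0,1)$ there is $m(\epsilon,\delta)$ such that
\[
\Pr_{S\sim D^m}\big(L_D(\A(S))\ge\epsilon\big)\le\delta
\]
for every realizable $D$ and every $m\ge m(\epsilon,\delta)$. Following~\cite{PNG},
\[
IC(\HH)=\sup_m\,\inf_{\A}\,\sup_D\, I(S;\A(S)),\qquad S\sim D^m,
\]
where $\A$ ranges over the PAC learners of $\HH$. We prove our bounds in the stronger form in which one learner serves all $m$ and all $D$, realizable or not.

As is done implicitly in~\cite{PNG,BLM}, we take the functions, selection rules and events below to be measurable. This is automatic when $\X$ is countable.

If $F$ is a discrete random variable with mass function $P$, then for every $r>1$,
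\begin{align}\label{eq:renyi}
I(S;F)\le H(F)\le \frac{r}{r-1}\log_2\sum_f P(f)^{1/r}.
\end{align}
This is the usual comparison with R\'enyi entropy~\cite{Renyi}. It follows by applying Jensen's inequality to $\frac{r-1}{r}H(F)=\mathbb{E}\log_2 \big(P(F)^{1/r-1}\big)$.

\subsection{The Littlestone Dimension}

Consider a complete binary tree whose internal nodes carry points of $\X$, with the two edges below each node labeled $0$ and $1$. A path from the root to a leaf spells out a sample. A class $V$ \emph{shatters} the tree if each such sample is consistent with some member of $V$. The \emph{Littlestone dimension} $\Ldim V$ is the largest depth of a shattered tree~\cite{Lit}, and $\Ldim\emptyset=-1$. We write $d=\Ldim\HH$ and assume that it is finite.

For $V\subseteq\HH$, let $V_R$ be the set of members of $V$ consistent with $R$. Let $p_V(x)$ be the label $y$ that maximizes $\Ldim V_{(x,y)}$, with ties going to $0$. This is the prediction of Littlestone's standard optimal algorithm. For nonempty $V$,
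\begin{align}\label{eq:soa}
y\ne p_V(x)\ \Longrightarrow\ \Ldim V_{(x,y)}<\Ldim V .
\end{align}
Otherwise both labels would retain the full dimension, and joining their two trees under the root $x$ would give a deeper tree shattered by $V$.

\section{Littlestone Dimension $d$ Implies Information Complexity $O(d\log d)$}\label{sec:main}

The learner looks for a function whose labels, taken a few at a time, do not lower the dimension by much.

\begin{definition}[cf.~\cite{MY}]\label{def:K}
For a sample $T$ and $-1\le j\le d$, let $K_j(T)$ be the set of functions $f:\X\to\{0,1\}$ such that
\[
\Ldim\HH_{TR}\ge d-j
\]
for every sample $R$ of length at most $j+1$ with which $f$ is consistent.
\end{definition}

Three properties follow at once.
\begin{enumerate}
\item[(a)] $K_{-1}(T)=\emptyset$ and $K_d(T)\supseteq\HH_T$.
\item[(b)] $K_j(T)\subseteq K_j(U)$ whenever $U$ is a subsequence of $T$.
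\item[(c)] Every $f\in K_j(T)$ is consistent with $T$. Indeed, if $f$ mislabels a point $x$ of $T$, then $R=(x,f(x))$ makes $\HH_{TR}$ empty.
\end{enumerate}

In Algorithm~\ref{alg}, $f_0$ is an arbitrary fixed function, the \emph{halves} of a sequence are its first and second halves, and all choices are made by fixed rules. The loop maintains $|T|=2^{j+1}n$ and $K_j(T)\ne\emptyset$. By (a), it stops with $j\ge0$.

\begin{algorithm}
\caption{The learner $\A$}\label{alg}
\begin{algorithmic}[1]
\Require a sample $S$ of length $m$; put $n=\lfloor m/2^{d+1}\rfloor$
\State $T\gets$ the first $2^{d+1}n$ examples of $S$; \ $j\gets d$
\State \textbf{if} $K_d(T)=\emptyset$ \textbf{then return} $f_0$ \label{line:default}
\While{some half $U$ of $T$ has $K_{j-1}(U)\ne\emptyset$}
\State $T\gets U$; \ $j\gets j-1$
\EndWhile
\State \Return a member of $K_j(T)$ \label{line:out}
\end{algorithmic}
\end{algorithm}

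\begin{example}
For the indicators of single points in an infinite domain, $d=1$. On a realizable sample, $\A$ returns the indicator of the positive point if that point occurs in both halves of the initial $T$. Otherwise it returns the zero function.
\end{example}

Our bounds are expressed through
\[
W_d=1+\sum_{j=0}^d 2^{d-j}(j+1)^j .
\]

\begin{theorem}\label{thm:alg}
Let $\HH$ have Littlestone dimension $d$, let $S\sim D^m$, and let $n=\lfloor m/2^{d+1}\rfloor$.
\begin{enumerate}
\item For every $D$ and $m$, we have $I(S;\A(S))\le 2\log_2 W_d$.
\item If $D$ is realizable, then for every $\epsilon>0$,
\[
\Pr\big(L_D(\A(S))\ge\epsilon\big)\le W_d\,e^{-\epsilon n}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ic}
Every class $\HH$ of Littlestone dimension $d$ satisfies
\begin{align}
IC(\HH)&\le 2(d+1)\log_2(d+2),\label{eq:new}\\
IC(\HH)&\le 2^d+\log_2(d+1)+4.\label{eq:old}
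\end{align}
\end{theorem}

Since $3/(e\ln2)>1$, inequality~\eqref{eq:old} implies~\eqref{eq:png}.

On the way to~\eqref{eq:png}, the authors of~\cite{PNG} analyze the following vote. Let $G$ be $(n,\eta)$-\emph{globally stable} for $D$, meaning that some fixed function is its output with probability at least $\eta$ on a sample from $D^n$. The algorithm $A_G$ runs $G$ independently on $k$ such samples, together denoted $S^k$, where $\eta k/2\ge2$. It returns a most frequent output if that output occurs at least $\eta k/2$ times, and it reports failure otherwise. We do not need $A_G$, but~\eqref{eq:renyi} also gives a short proof of~\cite[Theorem~1]{PNG}, in a stronger form.

\begin{theorem}\label{thm:vote}
With $t=\lceil\eta k/2\rceil$,
\[
I(S^k;A_G(S^k))\le\frac{t}{t-1}\log_2\frac8\eta ,
\]
and $A_G$ fails with probability less than $e^{-k\eta^2/2}$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

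\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{lemma}\label{lem:count}
If $0\le j\le d$ and $K_{j-1}(U)=\emptyset$, then $|K_j(U)|\le(j+1)^j$.
\end{lemma}

\begin{proof}
Put $V=\HH_U$. Call a sample $Q$ a \emph{witness} for a function $g$ if $|Q|\le j$, $g$ is consistent with $Q$, and $\Ldim V_Q\le d-j$. The assumption says exactly that every function $g$ has a witness. Fix one and call it $Q_g$.

A function $f\in K_j(U)$ is determined by any of its witnesses $Q$. Indeed, $V_Q$ is nonempty, and for every $x$,
\[
\Ldim (V_Q)_{(x,f(x))}\ge d-j\ge\Ldim V_Q ,
\]
so $f=p_{V_Q}$ by~\eqref{eq:soa}.

It therefore suffices to find a witness for an unknown $f\in K_j(U)$ by asking at most $j$ questions, each with at most $j+1$ possible answers. Start with the empty sample $R$. In each round, put $g=p_{V_R}$ and ask for the first example of $Q_g$ that $f$ mislabels. If there is none, then $Q_g$ is a witness for $f$, and we stop. Otherwise we learn a point $x$ with $f(x)\ne g(x)$, and we append $(x,f(x))$ to $R$. The class $V_R$ is nonempty because $f\in K_j(U)$, so this step lowers its dimension by~\eqref{eq:soa}. If $j$ rounds pass without stopping, then $\Ldim V_R\le d-j$, and $R$ itself is a witness for $f$.
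\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Define the list $\Lambda_j(U)$ to be $K_j(U)$ if $K_{j-1}(U)=\emptyset$, and to be empty otherwise. Let
\[
q_j(f)=\Pr\big(f\in\Lambda_j(U)\big),\qquad U\sim D^{2^jn}.
\]
By Lemma~\ref{lem:count} and linearity of expectation,
\begin{align}\label{eq:mass}
\sum_f q_j(f)\le(j+1)^j .
\end{align}

Write $F=\A(S)$. If the algorithm reaches line~\ref{line:out} with the pair $(T,j)$, then the stopping rule and (b) give $F\in\Lambda_j(U)$ for \emph{both} halves $U$ of $T$. For each $j$ there are $2^{d-j}$ possible positions of $T$ in $S$, and the two halves at any fixed position are independent. A union bound over the positions gives
\begin{align}\label{eq:square}
\Pr(F=f)\le\mathbf 1[f=f_0]+\sum_{j=0}^d2^{d-j}q_j(f)^2 .
\end{align}
Also, $F$ is discrete (see the remark below).

Take square roots in~\eqref{eq:square}, use $\sqrt{a+b}\le\sqrt a+\sqrt b$, and sum over $f$. By~\eqref{eq:mass},
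\[
\sum_f\sqrt{\Pr(F=f)}\le 1+\sum_{j=0}^d2^{(d-j)/2}(j+1)^j\le W_d .
\]
The first claim is now~\eqref{eq:renyi} with $r=2$.

If $D$ is realizable, then by (a) the algorithm almost surely does not return at line~\ref{line:default}, so the indicator in~\eqref{eq:square} can be dropped. If $L_D(f)\ge\epsilon$, then (c) gives $q_j(f)\le(1-L_D(f))^n\le e^{-\epsilon n}$. Summing~\eqref{eq:square} over these $f$,
\begin{align*}
\Pr\big(L_D(F)\ge\epsilon\big)&\le e^{-\epsilon n}\sum_{j=0}^d2^{d-j}\sum_fq_j(f)\\
&\le W_d\,e^{-\epsilon n}.\qedhere
\end{align*}
\end{proof}

\noindent\textbf{Remark.} The output is discrete even when $D$ is not, for the same reason as in~\cite{PNG}. By~\eqref{eq:mass}, only countably many $f$ have $q_j(f)>0$. At a fixed position, condition on the first half. Its list is finite, and each member with $q_j(f)=0$ lies in the list of the second half with probability zero. So, almost surely, $F=f_0$ or $q_j(F)>0$ for some $j$.

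\subsection{Proof of Theorem~\ref{thm:ic}}\label{sec:proof2}

\begin{proof}
By Theorem~\ref{thm:alg}, $\A$ PAC learns $\HH$ with
\[
m(\epsilon,\delta)=2^{d+1}\left\lceil\frac{\ln(W_d/\delta)}{\epsilon}\right\rceil ,
\]
and hence $IC(\HH)\le2\log_2W_d$. Each of the $d+2$ terms of $W_d$ is at most $(d+2)^d$, which proves~\eqref{eq:new}.

For $d\ge6$, the right side of~\eqref{eq:new} is at most $2^d$: it equals $42$ at $d=6$ and less than doubles at each later step. For $d=0,\dots,5$, the values of $W_d$ are $2$, $5$, $18$, $99$, $822$ and $9419$, and each satisfies $W_d^2\le16(d+1)2^{2^d}$. This proves~\eqref{eq:old}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vote}}\label{sec:proof3}

\begin{proof}
Let $q(f)$ be the probability that one run of $G$ returns $f$. A function returned by $A_G$ is shared by $t\ge2$ independent runs. So the output is discrete, by the argument of the remark above, and
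\[
\Pr(A_G(S^k)=f)\le\binom kt q(f)^t\le\left(\frac{2e\,q(f)}{\eta}\right)^t ,
\]
where we used $\binom kt\le(ek/t)^t$. The $t$-th roots of the output probabilities, including that of failure, thus sum to at most $1+2e/\eta\le8/\eta$. Now apply~\eqref{eq:renyi} with $r=t$.

Fix $f$ with $q(f)\ge\eta$. Failure requires $f$ to occur at most $t-1<\eta k/2$ times, which is more than $\eta k/2$ below its expected count. By Hoeffding's inequality, this has probability less than $e^{-k\eta^2/2}$.
\end{proof}

\noindent\textbf{Remark.} The information bound in~\cite[Theorem~1]{PNG} is
\begin{align}\label{eq:pngvote}
8k\cdot2^{-k\left(\frac\eta2+\log_2(1-\frac\eta2)\right)}+\log_2\frac4\eta+\frac3{e\ln2}.
\end{align}
Since $u+\log_2(1-u)<0$ for $0<u<1$, its first term is at least $8k$. Our bound equals
\[
\frac{\log_2(8/\eta)}{t-1}+\log_2\frac4\eta+1 ,
\]
and $8/\eta\le2k$, so it is at most~\eqref{eq:pngvote} term by term. The arXiv version of~\cite{PNG} deduces~\eqref{eq:png} by letting the first term of~\eqref{eq:pngvote} tend to zero as $k\to\infty$, but as printed that term grows. The first term of our bound does tend to zero, which repairs that step.

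\section{A Logarithmic Bound for Affine Subspaces}\label{sec:affine}

In this section $d$ denotes a geometric dimension: $\HH_{d,\ell}$ is the class of indicators of affine subspaces of $\RR^\ell$ of dimension at most $d$. A proof that $IC(\HH_{d,\ell})\le\log_2(d+1)+2+3/(e\ln2)$ is outlined in~\cite{PNG}. For this class, lists of size one suffice, and cutting the sample into many parts gives a full proof of a slightly better bound.

\begin{prop}
$IC(\HH_{d,\ell})\le\log_2(d+3)$.
\end{prop}

\begin{proof}
The \emph{hull} of a sample $U$ is the affine hull of its positive points, and $h_U$ denotes its indicator. If $U$ is realizable, then $h_U$ is consistent with $U$.

Fix an integer $r\ge2$, put $n=\lfloor m/r^{d+2}\rfloor$, and let $T$ consist of the first $r^{d+2}n$ examples. Return $f_0$ if $T$ is not realizable. Otherwise cut $T$ into $r$ equal consecutive parts. If some part has a strictly smaller hull than $T$, replace $T$ by the first such part and repeat. If none does, return $h_T$. Each replacement lowers the dimension of the hull, which lies between $-1$ and $d$, so there are at most $d+1$ replacements.

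After $i$ replacements, $T$ has $r^i$ possible positions. On stopping, the output $F$ equals $h_U$ for all $r$ parts $U$ of $T$. Let $q_i$ be the mass function of $h_U$ for a sample $U$ of length $r^{d+1-i}n$, so that $\sum_fq_i(f)\le1$. As before, $F$ is discrete and
\[
\Pr(F=f)\le\mathbf 1[f=f_0]+\sum_{i=0}^{d+1}r^iq_i(f)^r .
\]
For realizable $D$ the indicator can be dropped, and $q_i(f)\le e^{-\epsilon n}$ whenever $L_D(f)\ge\epsilon$. Hence $\Pr(L_D(F)\ge\epsilon)\le(d+2)r^{d+1}e^{-\epsilon n}$, and each fixed $r$ gives a PAC learner. By~\eqref{eq:renyi}, for all $m$ and $D$,
\[
I(S;F)\le\frac r{r-1}\log_2\left((d+3)\,r^{(d+1)/r}\right).
\]
The right side tends to $\log_2(d+3)$ as $r\to\infty$.
\end{proof}

We do not know whether a bound of order $\log d$ holds for every class of Littlestone dimension $d$.

\end{document}
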